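# Breakdown of robust kernel regression for functional data: case of an arbitrary law with exponentially small balls in a Hilbert space

Claude

*Autonomous unpublished manuscript*

*Rupture de la régression robuste à noyau pour des données fonctionnelles : cas d'une loi quelconque à boules exponentiellement petites dans un espace de Hilbert*

**Abstract.** Kernel M-estimators with an estimated scale are meant to protect functional regression against outliers. Let the regressor have any law $\mu$ on a separable Hilbert space such that, for almost every $x$, $\mu(B(x,h))\le\exp(-h^{-\gamma})$ for some $\gamma>0$ and all small $h$. We construct a single law of outliers which, in any positive proportion, takes control of the location and scale estimates at almost every curve, along bandwidths that may depend on the curve. This holds for the Gaussian kernel and the usual compactly supported kernels. In particular, Besicovitch's theorem on the differentiation of measures fails for every such $\mu$. Under matching two-sided small ball bounds, the upper one uniform in the centre, a polynomially vanishing proportion of outliers suffices whenever the local sample size is at most $n^{1-\delta}$. For the Gaussian kernel, the exponent $\gamma$ cannot be replaced by $c/\log\log(1/h)$.

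**Résumé.** Pour toute loi sur un espace de Hilbert séparable dont les petites boules ont une probabilité exponentiellement petite, nous construisons une contamination de proportion arbitrairement faible qui domine les estimateurs robustes à noyau en presque toute courbe, le long de fenêtres pouvant dépendre de la courbe.

## 1. Introduction

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary sequence in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space, and let $\mu$ be the law of $X_1$. Robust functional regression estimates the location and scale of $Y$ given $X=x$ by applying a robust functional, in the sense of Huber [14], to the responses of the curves close to $x$.

The consistency and asymptotic normality of these estimators have been studied by Azzedine et al. [3], Crambes et al. [8] and, for ergodic data, Gheriballah et al. [12]. An unknown scale is considered by Boente and Vahnovan [5] for independent data, and by Attouch, Kaid and Louhab [2] for ergodic data. These works are motivated by outliers, but their limit theorems assume a model that is regular near $x$. We ask whether the estimators do resist a small proportion $\varepsilon$ of arbitrary observations.

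At one prescribed point they cannot, since all the outliers may be placed there. The meaningful question concerns most points, and in $\mathbb R^d$ the answer is positive. If the outlying regressors have law $Q$, Besicovitch's theorem says that

$$\frac{Q(B(x,h))}{\mu(B(x,h))}\tag{1.1}$$

converges $\mu$-almost everywhere, as $h\to0$, to a function of integral at most one. The outliers therefore hold a limiting local majority only on a set of probability at most $\varepsilon/(1-\varepsilon)$.

In infinite dimension this theorem can fail. Preiss [18] gave a Gaussian counterexample, and characterized the metric spaces in which some counterexample exists [19]. Cérou and Guyader [7] and Pestov [16] drew the consequences for nearest neighbour classification. Gaussian measures with rapidly decreasing eigenvalues do satisfy differentiation theorems (Preiss and Tišer [20], Tišer [22]), and the recent preprint [23] gives a spectral criterion in the Gaussian case. These results concern Gaussian or specially constructed laws. They do not decide the question for, say, the marginal law of a nonlinear functional autoregression.

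We show that no structure is needed. For **every** law on $\mathcal F$ with exponentially small balls, there is a $Q$ for which (1.1) is unbounded at almost every $x$. The main step is an inequality valid for all measures (Lemma 4.1). If a measure is diffuse enough at a fine scale, then at a coarser scale suitable averages of curves receive far more kernel weight than the measure itself. This is related to the hubness observed in high-dimensional data [21], and to the loss of random against optimal quantization for Gaussian measures [10].

Section 2 presents the estimator and the contamination model. The results and comments are in Section 3, and the proofs are in Section 4.

## 2. The robust estimator under contamination

Each clean pair $(X_i,Y_i)$ is replaced, with probability $\varepsilon_n$, by an outlier of law $Q\otimes G$. The replacement indicators and the outliers are mutually independent, and independent of the clean sequence. Call the observed pairs $(X_i^*,Y_i^*)$. If $\varepsilon_n=\varepsilon$ is constant and the clean sequence is ergodic, the observed sequence is again stationary and ergodic.

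We use two types of kernel:

- the *Gaussian kernel* $K(t)=e^{-t^2}$;
- *compact kernels*, which vanish on $[1,\infty)$ and satisfy $C^{-1}(1-t^2)^q\le K(t)\le C(1-t^2)^q$ on $[0,1)$ for some $q\ge0$ and $C\ge1$.

The second class includes the uniform, triangular, Epanechnikov and biweight kernels. For a bandwidth $h=h_n$, put

$$\widehat F(y|x)=\frac{\sum_{i\le n}K(\|x-X_i^*\|/h)\,\mathbb I_{\{Y_i^*\le y\}}}{\sum_{i\le n}K(\|x-X_i^*\|/h)},$$

with any convention when the denominator vanishes. The scale estimate $\widehat s(x)$ is a robust scale of $\widehat F(\cdot|x)$, say its median absolute deviation. The regression estimate $\widehat\theta(x)$ is a zero in $a$ of

$$\int\psi\Big(\frac{y-a}{\widehat s(x)}\Big)\,\widehat F(dy|x).$$

We say that *the outliers take over at $x$* if $\widehat F(\cdot|x)\to G$ weakly, in probability. Every functional that is weakly continuous at $G$ then converges to its value at $G$, whatever the clean data. For example, let $G$ be a nondegenerate normal law, and let $\psi$ be bounded, continuous, odd, nondecreasing and not identically zero. Then $\widehat\theta(x)$ and $\widehat s(x)$ converge to the centre and the median absolute deviation of $G$, both of which are arbitrary.

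For a finite measure $\nu$, and for $x$ in the support of $\mu$, write

$$K_h\nu(x)=\int K(\|x-y\|/h)\,\nu(dy),\qquad R_h(x)=\frac{K_hQ(x)}{K_h\mu(x)}.$$

For the uniform kernel, $R_h(x)$ is the ratio (1.1). A bandwidth sequence is *admissible at $x$* if $h_n\to0$ and $nK_{h_n}\mu(x)\to\infty$.

## 3. Main results

Balls are open, $\phi(x,h)=\mu(B(x,h))$, and "almost every" refers to $\mu$. The letters $c,C$ denote positive constants. Each theorem uses only one of the following hypotheses.

**H1.** For almost every $x$ there is $\gamma=\gamma(x)>0$ such that $\phi(x,h)\le\exp(-h^{-\gamma})$ for all small $h$.

**H2.** There are $\gamma,c_1,c_2>0$ such that:

(i) $\sup_{y\in\mathcal F}\phi(y,h)\le\exp(-c_1h^{-\gamma})$ for all small $h$;

(ii) for almost every $x$, $\phi(x,h)\ge\exp(-c_2h^{-\gamma})$ for all $h\le h_0(x)$, where $h_0(x)>0$.

**H3.** There is a nondecreasing function $\phi:(0,\infty)\to(0,1]$ such that:

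(i) for almost every $x$, $\phi(x,h)/\phi(h)$ stays bounded away from $0$ and $\infty$ as $h\to0$;

(ii) $\limsup_{h\to0}|\log\phi(h)|/\log^2(1/h)=\infty$.

**Some comments on the hypotheses.** Suppose that $X=S+\xi$, where $S$ is arbitrary and $\xi$ is an independent Brownian or fractional Brownian motion in $L^2[0,1]$. Then H1 holds, by Anderson's inequality. In particular, it holds for every stationary autoregression $X_{i+1}=\Phi(X_i,X_{i-1},\dots)+\xi_{i+1}$ with such innovations independent of the past, whatever the map $\Phi$.

H2 holds for centred Gaussian laws with $|\log\phi(0,h)|\asymp h^{-\gamma}$, by Anderson's inequality and [11, Theorem 2.1]. It also holds, with $\gamma=2/(2s-1)$, for an orthonormal expansion $X=\sum_j j^{-s}\xi_je_j$ with $s>1/2$, provided that the scores are uniformly bounded and $(\xi_1,\dots,\xi_N)$ has a density bounded by $C^N$ for each $N$. The scores need not be independent. Part (i) is a volume bound in dimension $N\asymp h^{-\gamma}$. Part (ii) follows from the Borel–Cantelli lemma, since the support is covered by $\exp(Ch^{-\gamma})$ sets of diameter less than $h$.

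H3(i) is a weak form of the factorization $\phi(x,h)\sim f(x)\phi(h)$ used for ergodic functional data [15].

**Theorem 3.1.** *Under H1, there is a probability $Q$ such that, for almost every $x$:*

*(i) $\limsup_{h\to0}R_h(x)=\infty$ for every compact kernel;*

*(ii) for the Gaussian kernel, there are $h_j\to0$, depending on $x$, with $\inf_{h_j\le h\le2h_j}R_h(x)\to\infty$.*

Two-sided bounds give the size of the ratio and locate the bandwidths.

**Theorem 3.2.** *Under H2, there is a probability $Q$ with the following properties. The constants $\eta>0$ and $\Lambda>1$ depend only on $\gamma,c_1,c_2$ and $K$.*

*(i) For the Gaussian kernel, almost every $x$ and all sufficiently small $h$,*

$$R_h(x)\ge\big(K_h\mu(x)\big)^{-\eta}.\tag{3.1}$$

*(ii) For a compact kernel, almost every $x$ and all sufficiently small $r$, inequality (3.1) holds throughout an interval $[h',(1+\eta)h']\subset[r,\Lambda r]$, which may depend on $x$.*

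Since $R_h\le C/K_h\mu$ always holds, (3.1) gives the right order for $\log R_h$. When the small ball probabilities factorize, much slower decay is enough.

**Theorem 3.3.** *Under H3, there are a probability $Q$ and a sequence $h_j\to0$, not depending on $x$, such that for the Gaussian kernel*

$$\max\{R_{h_j}(x),R_{h_j/\sqrt2}(x)\}\to\infty\quad\text{for almost every }x.$$

*Conclusion (i) of Theorem 3.1 also holds.*

The statistical consequence needs no mixing or ergodic assumption.

**Corollary 3.4.** *Let $Q$ be given by the relevant theorem, and let $G$ be arbitrary. The following statements hold for almost every $x$.*

*(a) Assume H1 or H3, and let $\varepsilon_n=\varepsilon>0$. For either type of kernel, the outliers take over at $x$ for some admissible bandwidth sequence. Under H1 and for the Gaussian kernel, they do so along a subsequence of every admissible sequence with $h_{n+1}/h_n\to1$.*

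*(b) Assume H2. Let $h_n$ be admissible with $K_{h_n}\mu(x)\le n^{-\delta}$ for some $\delta>0$, and let $\varepsilon_n\ge n^{-\eta\delta/2}$. For the Gaussian kernel, the outliers take over at $x$. For a compact kernel, they do so along a subsequence, provided that $h_{n+1}/h_n\to1$.*

The last result shows how far the hypotheses can be relaxed.

**Proposition 3.5.** *(a) On an infinite-dimensional $\mathcal F$ there is a law such that, for almost every $x$ and all small $h$,*

$$\phi(x,h)\le\exp\big(-h^{-c/\log\log(1/h)}\big),$$

*while for the Gaussian kernel $\mu\{\sup_{h\le1}R_h>t\}\le C/t$ for all $Q$ and $t>0$.*

*(b) On the same space there is a law satisfying H3(i) with $|\log\phi(h)|\asymp\log^2(1/h)$ such that, for the Gaussian kernel, $\int R_h\,d\mu\le C$ for all $Q$ and $h$.*

*(c) For every $\gamma>0$ there is a law on $C[0,1]$, with the supremum norm, which satisfies H2 and for which the uniform kernel gives $\int R_h\,d\mu\le2$ for all $Q$ and $h$.*

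**Some comments on the main results.** For the Gaussian kernel, part (a) shows that H1 is sharp up to a factor $\log\log(1/h)$ in the exponent. By Fatou's lemma, part (b) shows that $\log^2(1/h)$ is the exact threshold for the first assertion of Theorem 3.3, and part (c) shows that Theorem 3.2 does not extend to all norms. Theorems 3.1 and 3.2 do extend to $L^p$ for $1<p\le2$ (Remark 4.4). We do not determine the sharp thresholds for compact kernels.

Theorem 3.2(ii) cannot hold for all small bandwidths. Take $X=\sum_k10^{-k}\xi_k$, with independent $\xi_k$ uniform on disjoint parts of an orthonormal basis, of sizes $\lceil\exp(10^{\gamma k})\rceil$. This law satisfies H2. For $h=3\cdot10^{-k-1}$, the cells obtained by fixing $\xi_1,\dots,\xi_k$ have diameter less than $h/2$, and any ball of radius $h$ meets at most one of them. Hence $\int R_h\,d\mu\le C$ at these bandwidths.

In all three theorems, $Q$ is carried by the closed convex hull of the support of $\mu$. The harmful regressors therefore satisfy every closed convex constraint that the clean curves satisfy, such as a bound on amplitude or roughness.

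The defect lies in the weights, so changing the score or the scale estimator does not remove it. If balls are replaced by the cells of nested countable partitions, (1.1) becomes a nonnegative supermartingale. Its supremum then exceeds $t$ with probability at most $1/t$, for all $\mu$ and $Q$.

## 4. Proofs

For $u>0$, put

$$Z_u\nu(x)=\int e^{-u\|x-y\|^2}\nu(dy)=\int_0^\infty\nu\big(B(x,\sqrt{t/u})\big)e^{-t}\,dt.\tag{4.1}$$

This is $K_h\nu(x)$ for the Gaussian kernel with $u=h^{-2}$. For every $r>0$,

$$e^{-ur^2}\phi(x,r)\le Z_u\mu(x)\le\phi(x,r)+e^{-ur^2}.\tag{4.2}$$

In particular, for $x$ in the support of $\mu$ and every $s>0$,

$$e^{-us}=o(Z_u\mu(x))\qquad(u\to\infty).\tag{4.3}$$

### 4.1. Three lemmas

The first lemma combines three classical ideas: the dual formula of rate–distortion theory [9], the bound on mutual information by cumulative prediction error [13], and Maurey's approximation of a barycentre by a sample mean [17]. We write $I(\cdot\,;\cdot)$ for mutual information.

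**Lemma 4.1.** *Let $\lambda$ be a measure of mass at most one on $\mathcal F$, and let $S$ be a nonempty compact set. Let $u,a,b>0$ and let $k\ge2$ be an integer. Suppose that*

$$Z_u\lambda\ge e^{-a}\text{ on }S,\qquad Z_{ku}\lambda\le e^{-b}\text{ on }\mathcal F,\qquad g:=\frac{b-(2+\log k)a}{k}>0.$$

*Then there is a finitely supported probability $Q$ on the convex hull of $S$ such that $Z_uQ\ge\frac12e^gZ_u\lambda$ on $S$.*

*Proof.* Fix a finitely supported probability $\pi$ on $S$, and put

$$\rho(y)=\int\frac{e^{-u\|x-y\|^2}}{Z_u\lambda(x)}\,\pi(dx),\qquad\Delta=\log\sup_{\operatorname{conv}S}\rho,\qquad A=-\int\log Z_u\lambda\,d\pi\le a.$$

We first prove that $\Delta\ge g$.

*Step 1.* Let $X\sim\pi$, and let $W$ be any random variable with finitely many values, all in $\operatorname{conv}S$. Denote by $p_w$ the density with respect to $\pi$ of the law of $X$ given $W=w$. Jensen's inequality gives

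$$E\Big[\log\frac{e^{-u\|X-w\|^2}}{Z_u\lambda(X)\,p_w(X)}\,\Big|\,W=w\Big]\le\log\rho(w)\le\Delta.$$

Averaging over $w$, we obtain

$$I(X;W)+uE\|X-W\|^2\ge A-\Delta.\tag{4.4}$$

*Step 2.* Given $X=x$, draw $U$ from $e^{-u\|x-y\|^2}\lambda(dy)/Z_u\lambda(x)$. The law of $U$ is $\rho\lambda$. Put $m=E[X|U]$ and

$$I=I(X;U),\quad J=E\log\rho(U),\quad v=E\|X-m\|^2,\quad w=E\|U-m\|^2.$$

These four numbers are finite. They are nonnegative; for $J$ this is because $\lambda$ has mass at most one. Given $U=y$, the density of $X$ with respect to $\pi$ is $e^{-u\|x-y\|^2}/(Z_u\lambda(x)\rho(y))$. Taking its expected logarithm, and using $E\|X-U\|^2=v+w$, gives

$$A=I+J+uv+uw.\tag{4.5}$$

*Step 3.* Given $U$, let $\xi_1,\dots,\xi_k$ be independent with the conditional law of $X$. Each has marginal law $\pi$. If $\bar\xi_j$ is the mean of the first $j$, then

$$E\|\xi_{j+1}-\bar\xi_j\|^2=v(1+1/j),\qquad E\|U-\bar\xi_k\|^2=w+v/k.$$

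Apply (4.4) to $(\xi_{j+1},\bar\xi_j)$. Conditional independence, the data processing inequality and (4.5) yield

$$\begin{aligned}
I(U;\xi_{j+1}\mid\xi_1,\dots,\xi_j)&=I-I(\xi_{j+1};\xi_1,\dots,\xi_j)\\
&\le I-A+\Delta+uv(1+1/j)\\
&\le\Delta-uw+uv/j.
\end{aligned}$$

By the chain rule,

$$I(U;\xi_1,\dots,\xi_k)\le I+(k-1)(\Delta-uw)+uv(1+\log k).\tag{4.6}$$

*Step 4.* Let $p$ be the density with respect to $\lambda$ of the law of $U$ given $\xi_1,\dots,\xi_k$. Then $E\log p(U)=I(U;\xi_1,\dots,\xi_k)+J$. By Jensen's inequality,

$$E\big[-ku\|U-\bar\xi_k\|^2-\log p(U)\,\big|\,\xi_1,\dots,\xi_k\big]\le\log Z_{ku}\lambda(\bar\xi_k)\le-b.$$

Take expectations and use (4.6), (4.5) and $uv\le A\le a$:

$$\begin{aligned}
b&\le I(U;\xi_1,\dots,\xi_k)+J+kuw+uv\\
&\le A+(k-1)\Delta+uv(1+\log k)\\
&\le(2+\log k)a+(k-1)\Delta.
\end{aligned}$$

Thus $\Delta\ge g$.

*Step 5.* The functions $Z_uQ/Z_u\lambda$, with $Q$ a finitely supported probability on $\operatorname{conv}S$, form a convex subset of $C(S)$. If the lemma fails, this set is disjoint from the open convex set $\{f:\min_Sf>e^g/2\}$. The Hahn–Banach theorem then gives a probability $\pi$ on $S$ whose function $\rho$ is at most $e^g/2$ on $\operatorname{conv}S$.

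The functions $x\mapsto e^{-u\|x-y\|^2}/Z_u\lambda(x)$, $y\in\mathcal F$, are uniformly equicontinuous on $S$. So a finitely supported approximation of $\pi$ has $\Delta<g$, contradicting Step 4. ∎

The next lemma allows us to restrict $\mu$ to a set on which the hypotheses hold uniformly.

**Lemma 4.2.** *Let $F$ be a compact subset of the support of $\mu$, and let $\lambda=\mu|_F$. There is a measure $Q_F\ll\mu$ of mass at most one such that, for every $x\in F$, $Z_uQ_F(x)/Z_u\mu(x)\to\infty$ as $u\to\infty$ through values with $Z_u\lambda(x)\le\frac12Z_u\mu(x)$.*

*Proof.* Choose $r_j\downarrow0$ so that $A_j=\{y:0<\operatorname{dist}(y,F)<r_j\}$ has measure at most $2^{-j}$. Put $Q_F=\sum_{j\ge1}\mu|_{A_j}$, so that $Q_F\ge j\mu|_{A_j}$. Points outside $F\cup A_j$ are at distance at least $r_j$ from $x$. For the values of $u$ in question,

$$Z_uQ_F(x)\ge j\big(\tfrac12Z_u\mu(x)-e^{-ur_j^2}\big).$$

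Apply (4.3), and then let $j\to\infty$. ∎

**Lemma 4.3.** *Let $x$ be in the support of $\mu$. If $\limsup_{u\to\infty}Z_uQ(x)/Z_u\mu(x)=\infty$, then $\limsup_{h\to0}R_h(x)=\infty$ for every compact kernel.*

*Proof.* The identity $\Gamma(q+1)e^{-ur^2}=u^{q+1}\int_{r^2}^\infty(s-r^2)^qe^{-us}ds$ gives

$$Z_u\nu(x)\asymp u^{q+1}\int_0^\infty s^qK_{\sqrt s}\,\nu(x)\,e^{-us}\,ds,$$

with constants depending only on $K$. If $R_h(x)\le M$ for $h\le h_0$, it follows that $Z_uQ(x)\le CMZ_u\mu(x)+O(e^{-uh_0^2/2})$. By (4.3), this contradicts the assumption. ∎

### 4.2. Proof of Theorem 3.1

For $x$ in the support of $\mu$, put

$$L(x,u)=-\log Z_u\mu(x),\qquad\beta(x)=\liminf_{u\to\infty}\frac{\log L(x,u)}{\log u}.$$

By (4.3), $\beta(x)\le1$. By H1 and (4.2) with $r=u^{-1/(\gamma+2)}$, we have $\beta(x)\ge\gamma/(\gamma+2)>0$ almost everywhere.

By inner regularity, almost all of $\mathcal F$ is therefore covered by countably many compact subsets $F$ of the support with the following property. For some rational $\beta\in(0,1)$ and some $u_0$, every $x\in F$ satisfies

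$$L(x,u)\ge u^\beta\quad(u\ge u_0),\qquad\beta(x)<\beta+\beta^2/4.\tag{4.7}$$

It suffices to find, for each such $F$, a finite measure for which (ii) holds on $F$. A normalized sum of these measures, with small enough positive weights, then satisfies (ii) almost everywhere, and (i) follows from Lemma 4.3.

Let $\lambda=\mu|_F$. Given $y\in\mathcal F$, let $x$ be a nearest point of $F$. Then $\|z-x\|\le2\|z-y\|$ for all $z\in F$, so

$$Z_u\lambda(y)\le Z_{u/4}\mu(x)\le\exp\big(-(u/4)^\beta\big)\qquad(u\ge4u_0).$$

For each large integer $N$, apply Lemma 4.1 with $u=N$ and

$$k=\lceil N^{\beta/2}\rceil,\quad a=N^{\beta+\beta^2/3},\quad b=(kN/4)^\beta,\quad S_N=\{x\in F:Z_N\lambda(x)\ge e^{-a}\}.$$

Since $b\asymp N^{\beta+\beta^2/2}$, we have $a\log k=o(b)$, and $g\ge N^{\beta/2}$ for large $N$. We obtain probabilities $Q_N$ such that

$$Z_NQ_N\ge\tfrac12\exp(N^{\beta/2})\,Z_N\lambda\quad\text{on }S_N.$$

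Put $Q'=Q_F+\sum_NN^{-2}Q_N$, omitting the indices for which $S_N$ is empty.

Fix $x\in F$. By (4.7) there are $u_j\to\infty$ with $L(x,u_j)\le u_j^{\beta+\beta^2/4}$. Let $u\in[u_j/4,u_j]$. Since $L(x,\cdot)$ is nondecreasing, $L(x,u)\le(4u)^{\beta+\beta^2/4}$.

If $Z_u\lambda(x)\le\frac12Z_u\mu(x)$, Lemma 4.2 applies. Otherwise, put $N=\lceil u\rceil$ and $d=\operatorname{diam}F$. For large $j$,

$$Z_N\lambda(x)\ge e^{-d^2}Z_u\lambda(x)\ge\tfrac12e^{-d^2}Z_u\mu(x)\ge\exp\big(-N^{\beta+\beta^2/3}\big).$$

Hence $x\in S_N$, and

$$Z_uQ'(x)\ge N^{-2}Z_NQ_N(x)\ge\tfrac14e^{-d^2}N^{-2}\exp(N^{\beta/2})\,Z_u\mu(x).$$

Together, the two cases show that $Z_uQ'(x)/Z_u\mu(x)\to\infty$ uniformly for $u\in[u_j/4,u_j]$. This is (ii) with $h_j=u_j^{-1/2}$. ∎

### 4.3. Proof of Theorem 3.2

Put $\beta=\gamma/(\gamma+2)$ and $C_1=c_2+1$. By H2 and (4.2) with $r=u^{-1/(\gamma+2)}$, there is $c_3>0$ such that, for almost every $x$ and all large $u$,

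$$\sup_yZ_u\mu(y)\le e^{-c_3u^\beta},\qquad Z_u\mu(x)\ge e^{-C_1u^\beta}.$$

Fix $k\ge2$ with $c_3k^\beta\ge(2+\log k)C_1+1$. Choose compact subsets $F_l$ of the support whose union has full measure. For large integers $N$, apply Lemma 4.1 with $\lambda=\mu$, $u=N$ and

$$S=\{x\in F_l:Z_N\mu(x)\ge e^{-C_1N^\beta}\},$$

whenever this set is nonempty. Here $g\ge N^\beta/k$. Call the resulting probabilities $Q_{l,N}$, and let $Q$ be proportional to $\sum2^{-l}N^{-2}Q_{l,N}$.

For real $u$ and $N=\lceil u\rceil$, we have $Z_uQ\ge Z_NQ$. Jensen's inequality gives

$$Z_N\mu(x)\ge(Z_u\mu(x))^{N/u}\ge e^{-C_1u^{\beta-1}}Z_u\mu(x).$$

So, with $c=1/(2k)$ and $T=u^\beta$, for almost every $x$ and all large $u$,

$$Z_uQ(x)\ge e^{cT}Z_u\mu(x),\qquad Z_u\mu(x)\ge e^{-C_1T}.\tag{4.8}$$

This proves (i).

For (ii), use (4.1) with $\nu=Q$. The range $t>C_1T$ contributes at most $e^{-C_1T}\le Z_u\mu(x)$. By (4.8), some $t\in(0,C_1T]$ therefore satisfies

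$$Q\big(B(x,\sqrt{t/u})\big)\ge\frac{e^{cT}-1}{C_1T}\,e^tZ_u\mu(x).$$

Let $h$ be such that $t+cT/4\le uh^2\le t+cT/2$. On this ball, $K(\|x-\cdot\|/h)$ is bounded below by a positive constant, since $1-t/(uh^2)\ge c/(4C_1+c)$. Also, by (4.2),

$$K_h\mu(x)\le C\phi(x,h)\le Ce^{t+cT/2}Z_u\mu(x).$$

Hence $R_h(x)\ge e^{cT/3}$ for large $u$.

These $h$ fill an interval whose endpoints have squared ratio at least $1+c/(4C_1+c)$. The interval lies in $[r,\Lambda r]$, where $r^2=cu^{\beta-1}/4$ and $\Lambda^2=4C_1/c+2$. As $u\to\infty$, $r$ runs through all small values. Finally, $h^{-\gamma}\asymp T$, so $K_h\mu(x)\ge C^{-1}\phi(x,h/2)\ge e^{-CT}$. This gives (3.1) for a small enough $\eta$. ∎

**Remark 4.4.** Suppose that $\mathcal F$ is a separable Banach space in which, for some $\kappa>0$ and all $t\in[0,1]$,

$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-\kappa t(1-t)\|x-y\|^2.$$

This holds in $L^p$ for $1<p\le2$ [4]. Theorems 3.1 and 3.2 remain true. Only Lemma 4.1 needs a change, with $\operatorname{conv}S$ replaced by $\mathcal F$.

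Let $m$ minimize $f(z)=E[\|X-z\|^2\mid U]$. Put $v=Ef(m)$ and $w=Ef(U)-v\ge\kappa E\|U-m\|^2$. Then (4.5) holds. Inequality (4.4) is valid for $W=m$ by the same proof, and gives $uw\le\Delta$.

For $j<2/\kappa$ take $\bar\xi_j=\xi_1$. For $j\ge2/\kappa$ let $\bar\xi_j$ minimize $\sum_{i\le j}\|\xi_i-z\|^2$. In the latter case, put $d=\|\bar\xi_j-\bar\xi_{j+1}\|$ and $e=\|\xi_{j+1}-\bar\xi_{j+1}\|$. Comparing the two minima gives $j\kappa d^2\le2de+d^2$, and exchangeability gives $Ee^2\le v$. Thus, for all $j$,

$$E\|\xi_{j+1}-\bar\xi_j\|^2\le v(1+C/j).$$

By strong convexity, $E\|U-\bar\xi_k\|^2\le C(w+v/k)$. Steps 3 and 4 now yield $b\le C(a\log k+k\Delta)$. The lemma holds with $g=(b/C-a\log k)/k$, which suffices for both proofs.

### 4.4. Proof of Theorem 3.3

Put $z(u)=\int_0^\infty\phi(\sqrt{t/u})e^{-t}dt$. By H3(i) and (4.1), for almost every $x$ we have $Z_u\mu(x)\asymp z(u)$ uniformly in $u$, with constants depending on $x$.

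The ratio $\omega(u)=z(u)^2/(z(u/2)z(2u))$ is unbounded along $u=2^j$. Otherwise the second differences of $-\log z(2^j)$ would be bounded above, giving $-\log z(u)=O(\log^2u)$. Since $z(h^{-3})\le\phi(h)+e^{-1/h}$, this would contradict H3(ii). Choose $u_j\to\infty$ with $\omega(u_j)\ge4^j$.

As before, it suffices to treat a compact subset $F$ of the support on which $C_F^{-1}z(u)\le Z_u\mu\le C_Fz(u)$ for all $u$. Put $\lambda=\mu|_F$. Let $Q_j$ be the image, under $(y,y')\mapsto(y+y')/2$, of

$$z(u_j/2)^{-1}e^{-u_j\|y-y'\|^2/2}\,\lambda(dy)\lambda(dy').$$

Its mass is at most $C_F$. The parallelogram law gives

$$Z_{2u_j}Q_j(x)=\frac{(Z_{u_j}\lambda(x))^2}{z(u_j/2)}.$$

Take $Q'=Q_F+\sum_j2^{-j}Q_j$ and $x\in F$. For indices with $Z_{u_j}\lambda(x)>\frac12Z_{u_j}\mu(x)$, we get

$$Z_{2u_j}Q'(x)\ge\frac{2^j}{4C_F^3}\,Z_{2u_j}\mu(x).$$

For the other indices, Lemma 4.2 applies at $u_j$. This proves the first assertion with $h_j=u_j^{-1/2}$. Lemma 4.3 gives the second. ∎

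### 4.5. Proof of Corollary 3.4

We show that the outliers take over along any sequence of indices for which $nK_{h_n}\mu(x)\to\infty$ and $\varepsilon_nR_{h_n}(x)\to\infty$.

Let $W_0$ and $W_1$ be the total kernel weights of the clean and outlying observations, and put $w_n=n\varepsilon_nK_{h_n}Q(x)$. Then $w_n\to\infty$, and

$$EW_0\le nK_{h_n}\mu(x)=o(w_n),\qquad EW_1=w_n,\qquad\operatorname{Var}W_1\le Cw_n.$$

So $W_0/W_1\to0$ and $W_1\to\infty$ in probability. Given the weights, the weighted distribution function of the outlying responses has mean $G(y)$ and variance at most $C/W_1$ at each $y$. Hence $\widehat F(y|x)\to G(y)$ in probability for every $y$, as required.

For the first part of (a), take bandwidths along which $R_h(x)\to\infty$, and repeat each long enough to make the sequence admissible. Next, a sequence with $h_n\to0$ and $h_{n+1}/h_n\to1$ meets every sufficiently small interval whose endpoints have a fixed ratio greater than one. With Theorem 3.1(ii), this completes (a). With Theorem 3.2 it gives (b), because (3.1) implies $\varepsilon_nR_{h_n}(x)\ge n^{\eta\delta/2}$. ∎

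### 4.6. Proof of Proposition 3.5

**(a)** We use centres surrounded by orthogonal satellites, as in Preiss's counterexamples (see [7,16]), but give each centre half of the local mass. Put

$$N_k=\lceil\exp\exp\exp\sqrt k\,\rceil,\qquad a_k=\log N_k,\qquad r_1=1,\qquad r_{k+1}^2=r_k^2/(8a_k).$$

Identify $\mathcal F$ with $\bigoplus_k\mathbb R^{N_k}$, and write its points as $x=(r_kx_k)_k$. Let $\mu_k$ give mass $1/2$ to $0$ and mass $1/(2N_k)$ to each basis vector of $\mathbb R^{N_k}$. Under $\mu$, let the $x_k$ be independent with laws $\mu_k$. Write $\mu_{<k}(x)=\prod_{i<k}\mu_i(x_i)$.

*Small balls.* By the Borel–Cantelli lemma, for almost every $x$ and all large $k$, some $i\in[k-\sqrt k,k]$ has $x_i\ne0$. For $r_{k+1}<h\le r_k$, this gives $\phi(x,h)\le1/N_i$, so

$$\log|\log\phi(x,h)|\ge e^{\sqrt k-1}.$$

On the same range, $\log(1/h)\le C\sqrt k\,e^{\sqrt k}$ and $\log\log(1/h)\ge c\sqrt k$. The stated bound follows.

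*Maximal inequality.* For $y\in\mathcal F$, let $p_k(y)$ be the atom of $\mu_k$ nearest to $y_k$, with ties broken in a fixed order. Every other atom is at distance at least $1/2$ from $y_k$.

Let $r_k^{-2}\le u<r_{k+1}^{-2}$. The quotient $e^{-u\|x-y\|^2}/Z_u\mu(x)$ factorizes over the blocks, which we bound in three groups.

- The blocks $i>k$ contribute at most $\exp(2u\sum_{i>k}r_i^2)\le e^4$.
- A block $i<k$ contributes at most $1/\mu_i(x_i)$. If $x_i\ne p_i(y)$, it contributes at most $N_{k-1}^{-2}/\mu_i(x_i)$, since $ur_i^2/4\ge2a_{k-1}$.
- Block $k$ contributes at most $2N_k^\theta$, where $\theta=0$ if $x_k=0$, and $\theta=(1-\|x_k-y_k\|^2)_+$ otherwise. Indeed, its denominator is at least $\frac12$ in the first case, and at least $\frac12\max(e^{-ur_k^2},N_k^{-1})\ge\frac12e^{-(1-\theta)ur_k^2}N_k^{-\theta}$ in the second.

Consequently,

$$\frac{e^{-u\|x-y\|^2}}{Z_u\mu(x)}\le C\,\frac{\mathbb I_{\{x_i=p_i(y),\ i<k\}}+P_k(x,y)}{\mu_{<k}(x)}\,N_k^\theta.\tag{4.9}$$

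Here $P_1=0$, and $P_k\ge0$ depends only on $x_1,\dots,x_{k-1}$ and $y$. Its sum over $x_1,\dots,x_{k-1}$ is at most $(1+1/N_{k-1})^{k-1}-1$, which is summable in $k$.

Since $\theta\le3/4$ unless $x_k=p_k(y)$, we also have

$$N_k^\theta\le e+\frac{\mathbb I_{\{x_k=p_k(y)\}}}{\mu_k(x_k)}+N_k^{3/4}\,\mathbb I_{\{\theta>1/a_k\}}.\tag{4.10}$$

The mean squared distance from any point to $l$ orthonormal vectors is at least $1-1/l$. So fewer than $a_k$ basis vectors have $\theta>1/a_k$. The last term of (4.10) therefore has $\mu_k$-integral at most $a_kN_k^{-1/4}$, which is summable, and the whole right side has bounded integral.

Insert (4.10) into (4.9) and integrate against $Q(dy)$. Summing the error terms over $k$, we get

$$\sup_{h\le1}R_h(x)\le C\sup_{k\ge0}M_k(x)+f(x),\qquad M_k(x)=\frac{Q\{y:p_i(y)=x_i,\ i\le k\}}{\mu_{<k+1}(x)},$$

where $f\ge0$ and $\int f\,d\mu\le C$. Under $\mu$, the sequence $M_k$ is a nonnegative martingale of mean one. Doob's and Markov's inequalities finish the proof.

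**(b)** Let $X=\sum_{j\ge1}2^{-j}\xi_j$, where the $\xi_j$ are independent and uniform on the unit circles of orthogonal planes. By symmetry, $\phi(x,h)=\phi(h)$ and $Z_u\mu(x)=z(u)$ on the support.

We have $\phi(h)\le\prod_j\min(1,C2^jh)$. Conversely, let $l=\lceil\log_2(8/h)\rceil$. The event that each of the first $l$ blocks lies within $h/(2\sqrt l)$ of that of $x$ implies $\|X-x\|<h$, and has probability at least $(ch/\sqrt l)^l$. Thus $|\log\phi(h)|\asymp\log^2(1/h)$.

Put $f_v(s)=e^{-v(1+s^2)}I_0(2vs)$, where $I_0$ is the modified Bessel function. By Fubini's theorem,

$$\int R_h\,d\mu\le\sup_y\frac{Z_u\mu(y)}{z(u)}\le\prod_j\sup_{s\ge0}\frac{f_{v_j}(s)}{f_{v_j}(1)},\qquad u=h^{-2},\quad v_j=4^{-j}u.$$

For $v\le1$, the ratio is at most $e^{2v}$. For $v\ge1$, use $I_0(t)=e^t(2\pi t)^{-1/2}(1+O(1/t))$. If $s\ge1/2$, the ratio is at most $e^{-v(1-s)^2+|1-s|}(1+C/v)$. If $s<1/2$, it is at most $C\sqrt v\,e^{-v/4}$. Each factor is therefore at most $1+C\min(v_j,1/v_j)$, and the product is bounded uniformly in $u$.

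**(c)** Let $S_k$ be the sphere of dimension $n_k=\lceil2^{\gamma k}\rceil$, with its geodesic metric rescaled to diameter $2^{-k}$. Give $\prod_kS_k$ the supremum metric and the product $\mu$ of the uniform laws. Embed this compact space isometrically in $C[0,1]$ by the Banach–Mazur theorem.

On the support, $\phi(x,h)=\phi(h)$ is a product of measures of caps. A cap of angle $\alpha\le\pi/4$ in dimension $n$ has measure between $(c\alpha)^n$ and $e^{-cn}$. Summing logarithms over $k$ gives $|\log\phi(h)|\asymp h^{-\gamma}$.

For any $y\in C[0,1]$, the part of the support in $B(y,h)$ projects onto a set of diameter at most $2h$ in each $S_k$. If $2h<2^{-k}$, the spherical isodiametric inequality [6] says that such a set has measure at most that of a cap of radius $h$. If $h\ge2^{-k}$, that cap has full measure. At most one $k$ remains, and its cap has measure at least $1/2$.

Hence $\phi(y,h)\le2\phi(h)$ for all $y$. This proves H2, and Fubini's theorem gives

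$$\int R_h\,d\mu=\frac1{\phi(h)}\int\phi(y,h)\,Q(dy)\le2.\qquad∎$$

## References

[1] J.M. Aldaz, Boundedness of averaging operators on geometrically doubling metric spaces, Ann. Acad. Sci. Fenn. Math. 44 (2019) 497–503. (Bounds of the type in Proposition 3.5(b)–(c), for geometrically doubling spaces.)

[2] M.K. Attouch, Z. Kaid, H. Louhab, Asymptotic normality of a robust kernel estimator of the regression function for functional ergodic data: case of an unknown scale parameter, C. R. Acad. Sci. Paris, Ser. I 357 (2019) 478–481.

[3] N. Azzedine, A. Laksaci, E. Ould-Saïd, On robust nonparametric regression estimation for a functional regressor, Stat. Probab. Lett. 78 (2008) 3216–3221.

[4] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463–482.

[5] G. Boente, A. Vahnovan, Strong convergence of robust equivariant nonparametric functional regression estimators, Stat. Probab. Lett. 100 (2015) 1–11.

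[6] K.J. Böröczky, Á. Sagmeister, The isodiametric problem on the sphere and in the hyperbolic space, Acta Math. Hung. 160 (2020) 13–32.

[7] F. Cérou, A. Guyader, Nearest neighbor classification in infinite dimension, ESAIM Probab. Stat. 10 (2006) 340–355.

[8] C. Crambes, L. Delsol, A. Laksaci, Robust nonparametric estimation for functional data, J. Nonparametr. Stat. 20 (2008) 573–598.

[9] I. Csiszár, On an extremum problem of information theory, Studia Sci. Math. Hung. 9 (1974) 57–71.

[10] S. Dereich, Small ball probabilities around random centers of Gaussian measures and applications to quantization, J. Theor. Probab. 16 (2003) 427–449.

[11] S. Dereich, M.A. Lifshits, Probabilities of randomly centered small balls and quantization in Banach spaces, Ann. Probab. 33 (2005) 1397–1421.

[12] A. Gheriballah, A. Laksaci, S. Sekkal, Nonparametric M-regression for functional ergodic data, Stat. Probab. Lett. 83 (2013) 902–908.

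[13] D. Haussler, M. Opper, Mutual information, metric entropy and cumulative relative entropy risk, Ann. Stat. 25 (1997) 2451–2492.

[14] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Stat. 35 (1964) 73–101.

[15] N. Laïb, D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, J. Multivar. Anal. 101 (2010) 2266–2281.

[16] V.G. Pestov, Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III, arXiv:2512.17058.

[17] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'analyse fonctionnelle 1980–1981, École polytechnique, exposé 5.

[18] D. Preiss, Gaussian measures and the density theorem, Comment. Math. Univ. Carol. 22 (1981) 181–193.

[19] D. Preiss, Dimension of metrics and differentiation of measures, in: General Topology and Its Relations to Modern Analysis and Algebra V, Heldermann, Berlin, 1983, pp. 565–568.

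[20] D. Preiss, J. Tišer, Differentiation of measures on Hilbert spaces, in: Measure Theory, Oberwolfach 1981, Lecture Notes in Math. 945, Springer, 1982, pp. 194–207.

[21] M. Radovanović, A. Nanopoulos, M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data, J. Mach. Learn. Res. 11 (2010) 2487–2531.

[22] J. Tišer, Differentiation theorem for Gaussian measures on Hilbert space, Trans. Amer. Math. Soc. 308 (1988) 655–666.

[23] The Lebesgue differentiation theorem in infinite dimensions, preprint, arXiv:2612.15441, 2026.
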